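# An Endpoint Proof of the Extended Zero-Flow Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based two-sample tests rest on the extended zero-flow criterion: two distributions with finite first moments are equal exactly when the flow-matching fluxes at times $t$ and $1-t$ cancel for every $t$. The existing proof derives a weak continuity equation and propagates an identity from the midpoint to the endpoints. We give a proof without derivatives or integration in time. At $t=0$, pairing the flux residual with a difference quotient of a function $f$ directly yields $\mathbb E f(X)=\mathbb E f(Y)$. The argument takes a few lines, needs no additional assumption, and shows that cancellation at this one time suffices. We also prove that a set of times identifies equality if and only if its closure contains an endpoint.

## 1 Introduction

A nonparametric two-sample test needs a population quantity that vanishes only when the two distributions agree. Kernel tests obtain one from mean embeddings (Gretton et al., 2012). A recent line of work obtains one from flow matching (Lipman et al., 2023; Liu et al., 2022), using the fact that the interpolation between two independent samples of one distribution is symmetric under time reversal.

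Wang et al. (2026a) introduced this principle for the velocity field. Shlenskii et al. (2026) built a time-integrated divergence from it, which is definite under finite second moments. Wang et al. (2026b, Theorem 3.1) proved the *extended zero-flow criterion*, which is stated for the probability flux and needs only finite first moments. Later work treats discrete distributions (Wang et al., 2026c) and tests based on reflection symmetry of the interpolation (English et al., 2026).

This paper simplifies the proof of the extended criterion. We start from the known fact that, under independent coupling, the velocity at either endpoint is affine (see Hu et al., 2025, Section 3.1; Shlenskii et al., 2026, Section 3.2). The affine factor can be divided out, much as one undoes a size bias (Arratia et al., 2019). Our contributions are the following.

- We prove the extended zero-flow criterion at full strength by evaluating the endpoint flux on one explicit bounded witness (Theorem 3.1).
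- We determine exactly which sets of times identify equality, showing that every proof must use times at, or arbitrarily close to, an endpoint (Proposition 4.1).
- We recover the definiteness of the Zero-Flow Discrepancy without optimal transport (Corollary 4.1), and show that the endpoint residual alone controls the Wasserstein distance (Proposition 4.2).

The proof of the criterion is contained in Appendix A.1 and uses none of the other results.

## 2 Background

**Flow matching.** Let $\mathcal P_1(\mathbb R^d)$ be the set of Borel probability measures on $\mathbb R^d$ with finite first moment. Throughout, $p,q\in\mathcal P_1(\mathbb R^d)$, and $X\sim p$ and $Y\sim q$ are independent. For $t\in[0,1]$, set
$$
Z_t=(1-t)X+tY,\qquad p_t=\operatorname{Law}(Z_t),\qquad \mathbf v_t(\mathbf z)=\mathbb E[Y-X\mid Z_t=\mathbf z].
$$

**Probability flux.** We do not assume densities. As in Wang et al. (2026b, Appendix A.1), the flux $\mathbf j_t=p_t\mathbf v_t$ is understood as the finite vector measure
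$$
\mathbf J_t(A)=\mathbb E\big[(Y-X)\mathbf 1_{\{Z_t\in A\}}\big],\qquad A\subseteq\mathbb R^d\text{ Borel}.
$$
The *flux residual* is $\mathbf R_t=\mathbf J_t+\mathbf J_{1-t}$. By definition, every bounded Borel field $\mathbf h:\mathbb R^d\to\mathbb R^d$, called a *witness*, satisfies
$$
\int\mathbf h\cdot\mathrm d\mathbf R_t=\mathbb E\big\langle\mathbf h(Z_t)+\mathbf h(Z_{1-t}),\,Y-X\big\rangle. \tag{1}
$$

**Zero-Flow Discrepancy.** Let $\widetilde p_t=(p_t+p_{1-t})/2$, and define $\mathbf g_t$ by $\mathrm d\mathbf R_t=2\mathbf g_t\,\mathrm d\widetilde p_t$. The discrepancy of Wang et al. (2026b), which agrees up to normalization with that of Shlenskii et al. (2026), is
$$
\operatorname{ZFD}(p,q)=2\int_0^{1/2}D_t\,\mathrm dt,\qquad D_t=\int\|\mathbf g_t\|^2\,\mathrm d\widetilde p_t\in[0,\infty].
$$
It is used only in Section 4.

## 3 From Endpoint Flux to Distributional Equality

The equivalence of (i) and (ii) below is the theorem of Wang et al. (2026b). Condition (iii) is the only part of (ii) that our proof needs.

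**Theorem 3.1 (Extended zero-flow criterion).** *For $p,q\in\mathcal P_1(\mathbb R^d)$ and independent $X\sim p$, $Y\sim q$, the following are equivalent:*

*(i) $p=q$;*

*(ii) $\mathbf J_t+\mathbf J_{1-t}=\mathbf 0$ for all $t\in[0,1]$;*

*(iii) $\mathbf J_0+\mathbf J_1=\mathbf 0$.*

Appendix A.1 gives the proof. The idea for (iii) $\Rightarrow$ (i) is as follows. The total mass of $\mathbf R_0$ is $2(\mathbb EY-\mathbb EX)$, so $p$ and $q$ have a common mean $\mathbf m$. Independence lets us replace the unobserved endpoint by this mean, which gives
$$
\mathbf J_0=(\mathbf m-\mathbf z)\,p,\qquad \mathbf J_1=(\mathbf z-\mathbf m)\,q,\qquad \mathbf R_0=(\mathbf z-\mathbf m)(q-p).
$$
It remains to cancel the factor $\mathbf z-\mathbf m$. The difference quotient of a Lipschitz function about $\mathbf m$ is a bounded witness that does this, even when $p$ or $q$ has an atom at $\mathbf m$.

**Remark 1 (Relationship with earlier proofs).** Wang et al. (2026b) differentiate $t\mapsto\mathbb E\varphi(Z_t)$ under the expectation for $\varphi\in C_c^1$, obtaining the weak continuity equation. They combine it with its time reversal to show that $p_t-p_{1-t}$ is constant, identify the constant at $t=1/2$, and return to $t=0$. We replace these steps by the single computation (4), in which no intermediate distribution appears. Our converse uses independence and theirs does not, but independence is a hypothesis of the theorem. The easy implication (i) $\Rightarrow$ (ii) is their exchangeability argument.

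Theirs is the only earlier proof we know on all of $\mathcal P_1(\mathbb R^d)$. We have not examined the appendix proofs of the second-moment results of Shlenskii et al. (2026). These may also pass through the endpoints, and we claim no priority for the idea of looking there.

## 4 From One Time to an Identifying Discrepancy

### 4.1 Identifying Sets of Times

A time-integrated discrepancy detects flux cancellation only for almost every $t$, and so might miss $t=0$. The next result shows that this causes no loss, and that no interior time can replace the endpoint.

**Proposition 4.1 (Identifying times).** *Let $d\ge1$ and $T\subseteq[0,1]$. The implication*
$$
\mathbf R_t=\mathbf 0\ \text{ for all }t\in T\quad\Longrightarrow\quad p=q
$$
*holds for all $p,q\in\mathcal P_1(\mathbb R^d)$ if and only if the closure of $T$ contains $0$ or $1$.*

Appendix A.2 gives the proof. Sufficiency follows from Theorem 3.1 and continuity in $t$. For necessity, we perturb a density with compactly supported Fourier transform at a frequency too high to be seen at the times in $T$. The case $T=\{1/2\}$ gives an explicit pair $p\ne q$ with zero midpoint velocity.

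**Corollary 4.1 (Definiteness of ZFD; Wang et al., 2026b).** *For $p,q\in\mathcal P_1(\mathbb R^d)$, we have $\operatorname{ZFD}(p,q)=0$ if and only if $p=q$.*

Appendix A.3 gives the proof. The original derivation goes through the separate inequality $W_1^2\le\operatorname{ZFD}$, which we neither use nor reprove.

### 4.2 Wasserstein Control at the Endpoint

The witness used for Theorem 3.1 also gives a quantitative statement in terms of the $1$-Wasserstein distance $W_1$.

**Proposition 4.2 (Endpoint Wasserstein control).** *For $p,q\in\mathcal P_1(\mathbb R^d)$, we have $W_1^2(p,q)\le4D_0$.*

Appendix A.4 gives the proof. When the means differ, we take the difference quotient about their average and subtract a constant vector from the witness.

## 5 Conclusion

Under independent coupling and equal means, the endpoint flux residual is the difference of the two distributions multiplied by an affine function. Dividing out that function proves the extended zero-flow criterion for all distributions with finite first moment. Times bounded away from the endpoints do not suffice on this class. These results concern identification in the population, and they do not determine which times give the most powerful test from finite samples.

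## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

*Proof.* (i) $\Rightarrow$ (ii). If $p=q$, exchanging $X$ and $Y$ preserves their joint law. It turns $Z_t$ into $Z_{1-t}$ and $Y-X$ into $X-Y$, so $\mathbf J_t=-\mathbf J_{1-t}$.

(ii) $\Rightarrow$ (iii). Take $t=0$.

(iii) $\Rightarrow$ (i). By (1), every bounded Borel $\mathbf h$ satisfies
$$
\mathbb E\langle\mathbf h(X),Y-X\rangle+\mathbb E\langle\mathbf h(Y),Y-X\rangle=0. \tag{2}
$$
Constant $\mathbf h$ gives $\mathbb EX=\mathbb EY=:\mathbf m$. Given a Lipschitz function $f:\mathbb R^d\to\mathbb R$, set
$$
\mathbf h(\mathbf z)=\frac{f(\mathbf z)-f(\mathbf m)}{\|\mathbf z-\mathbf m\|^2}\,(\mathbf z-\mathbf m)\quad(\mathbf z\ne\mathbf m),\qquad\mathbf h(\mathbf m)=\mathbf 0. \tag{3}
$$
Then $\|\mathbf h\|\le\operatorname{Lip}(f)$, and $\langle\mathbf h(\mathbf z),\mathbf z-\mathbf m\rangle=f(\mathbf z)-f(\mathbf m)$ for every $\mathbf z$. By independence, we may replace $Y$ by $\mathbf m$ in the first term of (2), and $X$ by $\mathbf m$ in the second:
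$$
0=\mathbb E\langle\mathbf h(X),\mathbf m-X\rangle+\mathbb E\langle\mathbf h(Y),Y-\mathbf m\rangle=\mathbb Ef(Y)-\mathbb Ef(X). \tag{4}
$$
Lipschitz functions determine a probability measure, so $p=q$. $\qquad\square$

All expectations above are finite because $\mathbf h$ is bounded and $X,Y$ are integrable. The standard fact in the last line holds because the Lipschitz functions $(1-n\operatorname{dist}(\cdot,F))_+$ decrease to $\mathbf 1_F$ for every nonempty closed set $F$.

### A.2 Proof of Proposition 4.1

*Proof.* Suppose first that the closure of $T$ contains $0$ or $1$, and that $\mathbf R_t=\mathbf 0$ on $T$. For bounded continuous $\mathbf h$, the right side of (1) is continuous in $t$ by dominated convergence. Since $\mathbf R_1=\mathbf R_0$, we obtain $\int\mathbf h\cdot\mathrm d\mathbf R_0=0$ for every such $\mathbf h$. Hence $\mathbf R_0=\mathbf 0$, and Theorem 3.1 gives $p=q$.

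Otherwise, $T\subseteq[\varepsilon,1-\varepsilon]$ for some $\varepsilon\in(0,1/2]$. We adapt the classical construction of distinct characteristic functions that agree near the origin (Feller, 1971, Chapter XV). Fix $L>4+4/\varepsilon$ and define
$$
p(\mathbf x)=C\prod_{k=1}^d\Big(\frac{\sin x_k}{x_k}\Big)^4,\qquad q(\mathbf x)=(1+\cos Lx_1)\,p(\mathbf x),
$$
where $C$ makes $p$ a probability density. Both functions are nonnegative and have finite first moments. Their Fourier transforms $\varphi_p,\varphi_q$ are therefore continuously differentiable.

The function $(\sin x/x)^4$ is the characteristic function of a sum of four independent $\operatorname{Unif}[-1,1]$ variables. By Fourier inversion, $\varphi_p$ vanishes outside $[-4,4]^d$. Moreover,
$$
\varphi_q(\omega)=\varphi_p(\omega)+\tfrac12\varphi_p(\omega+L\mathbf e_1)+\tfrac12\varphi_p(\omega-L\mathbf e_1),
$$
so $\varphi_q=\varphi_p$ on the open cube $\|\omega\|_\infty<L-4$. In particular $\varphi_q(0)=1$. Thus $q$ is a probability density, and it differs from $p$ almost everywhere.

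Fix $t\in[\varepsilon,1-\varepsilon]$ and put $s=1-t$. By independence,
$$
\int e^{i\omega\cdot\mathbf z}\,\mathrm d\mathbf J_t(\mathbf z)
=-i\big[\varphi_p(s\omega)\,(\nabla\varphi_q)(t\omega)-\varphi_q(t\omega)\,(\nabla\varphi_p)(s\omega)\big]. \tag{5}
$$
This expression is unchanged when $q$ is replaced by $p$:

- If $\|s\omega\|_\infty>4$, then $\varphi_p$ and $\nabla\varphi_p$ vanish at $s\omega$, so (5) is zero in both cases.
- If $\|s\omega\|_\infty\le4$, then $\|t\omega\|_\infty\le4/\varepsilon<L-4$, so $\varphi_q=\varphi_p$ in a neighbourhood of $t\omega$.

By uniqueness of Fourier transforms, the pairs $(p,q)$ and $(p,p)$ have the same flux at every $t\in[\varepsilon,1-\varepsilon]$. This interval is invariant under $t\mapsto1-t$, so the two pairs also have the same residual there. The residual of $(p,p)$ is zero by Theorem 3.1. Hence $\mathbf R_t=\mathbf 0$ on $T$, although $p\ne q$. $\qquad\square$

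### A.3 Proof of Corollary 4.1

*Proof.* By definition, $D_t=0$ if and only if $\mathbf R_t=\mathbf 0$. If $p=q$, Theorem 3.1 therefore gives $\operatorname{ZFD}(p,q)=0$. Conversely, if $\operatorname{ZFD}(p,q)=0$, then $\mathbf R_t=\mathbf 0$ for almost every $t\in[0,1/2]$. These times accumulate at $0$, so Proposition 4.1 gives $p=q$. $\qquad\square$

### A.4 Proof of Proposition 4.2

*Proof.* Put $\mathbf m=(\mathbb EX+\mathbb EY)/2$ and $\Delta=\mathbb EY-\mathbb EX$. Let $f$ be $1$-Lipschitz, define $\mathbf h$ by (3), and set $\bar{\mathbf h}=\int\mathbf h\,\mathrm d\widetilde p_0$. By (1) and independence,
$$
\begin{aligned}
\int\mathbf h\cdot\mathrm d\mathbf R_0
&=\mathbb E\big\langle\mathbf h(X),\,\mathbf m-X+\tfrac12\Delta\big\rangle+\mathbb E\big\langle\mathbf h(Y),\,Y-\mathbf m+\tfrac12\Delta\big\rangle\\
&=\mathbb Ef(Y)-\mathbb Ef(X)+\langle\bar{\mathbf h},\Delta\rangle.
\end{aligned}
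$$
Since $\mathbf R_0(\mathbb R^d)=2\Delta$ and $\mathrm d\mathbf R_0=2\mathbf g_0\,\mathrm d\widetilde p_0$, this rearranges to
$$
\mathbb Ef(Y)-\mathbb Ef(X)=2\int\big\langle\mathbf h-\tfrac12\bar{\mathbf h},\,\mathbf g_0\big\rangle\,\mathrm d\widetilde p_0.
$$
Because $\|\mathbf h\|\le1$,
$$
\int\big\|\mathbf h-\tfrac12\bar{\mathbf h}\big\|^2\,\mathrm d\widetilde p_0=\int\|\mathbf h\|^2\,\mathrm d\widetilde p_0-\tfrac34\|\bar{\mathbf h}\|^2\le1.
$$
The Cauchy–Schwarz inequality now gives $\mathbb Ef(Y)-\mathbb Ef(X)\le2\sqrt{D_0}$. Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5) states that, for $p,q\in\mathcal P_1(\mathbb R^d)$, the supremum of the left side over all $1$-Lipschitz $f$ equals $W_1(p,q)$. Hence $W_1^2(p,q)\le4D_0$. $\qquad\square$
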